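# One-Moment Criteria for Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalvi and Weinstein showed that two cumulants of the equalizer output suffice to certify blind equalization. We determine when one equation E{Ψ(z)} = E{Ψ(a)} suffices, where Ψ acts on a single sample and may depend on the input distribution. For a real or proper complex i.i.d. input of zero mean and finite variance, such an equation can be made stable under small errors if and only if the input is not a Gaussian scale mixture. In that case Ψ can be chosen so that the difference of the two sides is within a constant factor of the mean square error, for every channel and equalizer. For real inputs with enough moments, we find the least even degree of a polynomial Ψ that stably identifies the input up to delay and sign. For real symmetric non-Gaussian inputs with all moments, a smooth Ψ, subject to mild conditions at zero and infinity, can be free of spurious local minima if and only if the fourth cumulant is not positive.

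## I. Introduction

In blind deconvolution, an i.i.d. sequence aᵢ passes through an unknown linear channel, and an equalizer must undo the distortion using only the statistics of its output zᵢ. We ask how few statistics are needed. The smallest possible answer is one expectation E{Ψ(zᵢ)}. This case has a practical meaning, since such a cost can be minimized by a stochastic gradient method that uses one output sample per step, with no power constraint and no pre-whitening.

The paper by Benveniste, Goursat and Ruget [1] proves that equalization follows when the output has the distribution of a non-Gaussian input. The papers by Shalvi and Weinstein [2], [3] reduce this to two conditions, on the variance and on one non-zero cumulant of higher order. They also obtain constrained criteria with no spurious local maxima.

Single expectations have been used for particular inputs since the work of Sato [4] and Godard [5]. Godard's cost is correct for real inputs with a negative fourth cumulant [2], [6], and fails when that cumulant is positive [7]. Schniter and Johnson [8] compare its mean square error (m.s.e.) with that of the Wiener receiver. Other costs cover a class of sub-Gaussian densities [1] and finite alphabets [9]. We know of no earlier description of all the inputs for which some cost works.

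The recent papers [10], [11] treat general sources of finite variance by maximizing the Wasserstein distance to a Gaussian. That criterion is not a single expectation, and it retains the power constraint.

In this paper we show how far the two conditions of [3] can be reduced. For real or proper complex inputs of finite variance, one stable equation exists exactly when the input is not a Gaussian scale mixture (Theorem 1, which also covers improper inputs). For scale mixtures such as the Laplace distribution, even an exact equation never suffices, so two is the minimum (Theorem 2). For real inputs, the degree of a polynomial cost is decided by the odd moments and two Hankel matrices (Theorem 3). For real symmetric inputs with all moments and a positive fourth cumulant, every regular cost, as defined below, has spurious local minima (Theorem 4). All results concern exact expectations, and the constants depend on the input distribution.

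The construction uses several known ideas. Strict subadditivity of a distance to the Gaussian appears in [12], [13], and quadratically scaled Fourier distances in [14]. The supporting function in (p.4) is a kernel witness function [15]. The dividing line was suggested by the fact that finite-variance fixed points of randomly weighted sums are Gaussian mixtures [16]. Our step is to measure the distance to the whole convex set of these mixtures. This distance is both convex and subadditive, so it can be replaced by a tangent, and a tangent is a single expectation.

## II. Mathematical Preliminaries

Let 𝔽 be ℝ or ℂ. Let a be an 𝔽-valued random variable with E{a} = 0 and E{|a|²} = 1. The letters c and C denote positive constants that may change from line to line.

A zero-mean 𝔽-valued Gaussian variable g, possibly degenerate, is specified by w = E{|g|²} and χ = E{g²}. We call it *admissible* if

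$$|\chi|\le |E\{a^2\}|\,w. \tag{1}$$

The admissible parameters form a closed convex cone. Let 𝒢 be the class of mixtures of admissible Gaussians. It is closed under mixing, multiplication by scalars, and independent sums.

If 𝔽 = ℝ, or if a is proper (E{a²} = 0), then 𝒢 consists of the *Gaussian scale mixtures* √W g. Here g is standard real or standard circular, respectively, and W ≥ 0 is independent of g.

Let γ be the standard rotation-invariant Gaussian measure on 𝔽. Let ℋ be the space of complex-valued functions in L²(γ), with the real inner product ⟨f₁, f₂⟩ = Re ∫ f₁f₂* dγ. Write

$$e_x(t)=e^{j\,\mathrm{Re}(t^*x)},\qquad \varphi_X=E\{e_X\},\qquad \mathcal K=\{\theta\varphi_B:\ 0\le\theta\le1,\ B\in\mathcal G\}.$$

The characteristic function of an admissible Gaussian depends continuously on (w, χ), and tends to 0 in ℋ as w → ∞. Thus 𝒦 is the set of averages of a continuous map on the one-point compactification of the cone. It is therefore compact and convex. It is also closed under products. Define

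$$D(X)=\min_{\psi\in\mathcal K}\|\varphi_X-\psi\|,\qquad N(X)=\sup_{r>0}\frac{D(rX)}{r^2}. \tag{2}$$

We need four properties.

**(p.1)** 0 ≤ D ≤ 1, and D(ρX) = D(X) when |ρ| = 1. Also, D(X) = 0 if and only if X ∈ 𝒢.

For the last statement, evaluate φ_X = θφ_B at t = 0.

**(p.2)** D and N are convex functions of the distribution. Under convergence in distribution, D is continuous and N is lower semicontinuous. If E{X} = 0, then N(X) ≤ C E{|X|²}.

The first statements follow from convexity of 𝒦 and dominated convergence. For the last, take ψ = 1.

**(p.3)** If X and Y are independent, then D(X+Y) ≤ D(X) + D(Y). The inequality is strict if D(X) > 0 and Y is not constant.

Indeed, if ψ₁ and ψ₂ are the nearest points to φ_X and φ_Y, then

$$\varphi_X\varphi_Y-\psi_1\psi_2=(\varphi_X-\psi_1)\varphi_Y+\psi_1(\varphi_Y-\psi_2).$$

Here |ψ₁| ≤ 1 and |φ_Y| ≤ 1. For non-constant Y, |φ_Y| < 1 almost everywhere.

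**(p.4)** If D(X) > 0, there is a bounded analytic function ℓ_X, with bounded derivatives of all orders, such that E{ℓ_X(Y)} ≤ D(Y) for every Y, with equality for Y = X.

To see this, let ψ be the nearest point to φ_X. Put ω = (φ_X − ψ)/D(X) and ℓ_X(x) = ⟨e_x − ψ, ω⟩. By convexity, ⟨ψ′ − ψ, ω⟩ ≤ 0 for every ψ′ ∈ 𝒦. Hence E{ℓ_X(Y)} ≤ ⟨φ_Y − ψ′, ω⟩ ≤ ‖φ_Y − ψ′‖.

## III. Development of the Criteria

We work under three assumptions.

(i) The symbols aᵢ are independent copies of a.

(ii) The combined response s of channel and equalizer is any square-summable 𝔽-valued sequence, and zᵢ = Σₗ sₗaᵢ₋ₗ. We write z or z(s) for z₀.

(iii) A *cost* is a continuous function Ψ: 𝔽 → ℝ with |Ψ(x)| ≤ C(1+|x|^r), for some r ≥ 2 such that E{|a|^r} < ∞.

By the Marcinkiewicz–Zygmund inequality, s ↦ z(s) is then a bounded linear map into L^r. We may therefore define

$$J(s)=E\{\Psi(z)\}-E\{\Psi(a)\}.$$

The output power and the interference power are

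$$v=\sum_l|s_l|^2,\qquad I=v-\max_l|s_l|^2.$$

The inter-symbol interference (ISI) is I/maxₗ|sₗ|².

Let Γ be the set of scalars ρ such that ρa is distributed as a. It is a closed subgroup of the unit circle. No blind method can resolve a factor in Γ or a delay. With δₖ the unit pulse at k, we therefore put

$$\mathrm{MSE}(s)=\inf_{k,\ \rho\in\Gamma}E\{|z_i-\rho a_{i-k}|^2\}=\inf_{k,\ \rho\in\Gamma}\|s-\rho\delta_k\|^2. \tag{3}$$

If sₖ is a tap of largest modulus, then

$$1+v-2|s_k|\le \mathrm{MSE}(s)\le\min\{1+v,\ I+\mathrm{dist}(s_k,\Gamma)^2\}. \tag{4}$$

We call a cost *stable* if J(s⁽ⁿ⁾) → 0 implies MSE(s⁽ⁿ⁾) → 0.

### Theorem 1 (real and complex cases)

*The following statements are equivalent.*

*(a) The input does not belong to 𝒢.*

*(b) There is a cost, equal to a positive multiple of |x|² plus a bounded analytic function with bounded derivatives, such that*

$$\mathrm{MSE}(s)\le J(s)\le C\,\mathrm{MSE}(s)\quad\text{for all } s. \tag{5}$$

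*(c) There is a stable cost.*

The proof uses two lemmas. The first controls the interference, and the second controls the gain and phase.

### Lemma 1.1

*Suppose a ∉ 𝒢. Then λ = N(a) is positive, the supremum defining it is attained, and*

$$N(z(s))\le\lambda v-cI\quad\text{for all } s. \tag{6}$$

**Proof:** The function r ↦ D(ra) is positive, continuous and bounded on (0, ∞). Let g be the admissible Gaussian with the same second moments as a. Then |φ_a(t) − φ_g(t)| is at most |t|², and is o(|t|²) as t → 0. By dominated convergence, D(ra) = o(r²) as r → 0.

Thus D(ra)/r² tends to zero at both ends and attains a positive maximum λ. Choose 0 < η < 1 so that D(ra) ≤ λr²/2 for r outside [η, 1/η].

Call a tap *medium* if its modulus lies in this interval. By (p.3) and compactness, there is c₀ > 0 such that any two medium values x, y satisfy

$$D(xa_1+ya_2)\le\lambda(|x|^2+|y|^2)-c_0 .$$

Suppose s has n medium taps, of total energy v₁, and put v₀ = v − v₁. Group the medium taps in pairs and apply (p.3), using (p.2) to pass to infinite sums. This gives

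$$D(z)\le\lambda v-\tfrac12\lambda v_0-c_0\lfloor n/2\rfloor .$$

If n ≤ 1, then v₀ ≥ I. If n ≥ 2, then ⌊n/2⌋ ≥ n/3 ≥ η²v₁/3, and v₀ + v₁ ≥ I. In both cases D(z) ≤ λv − cI, with c = min(λ/2, c₀η²/3).

Applying this to rs and dividing by r² proves (6). Q.E.D.

### Lemma 1.2

*There is a bounded analytic function h with bounded derivatives such that*

$$E\{h(a)\}-E\{h(\zeta a)\}\ge c\min\{1,\mathrm{dist}(\zeta,\Gamma)^2\}\quad\text{for all }\zeta\in\mathbb F. \tag{7}$$

**Proof:** Put h₀(x) = |x|² exp(−|x|²) and

$$\Phi(\zeta)=E\{h_0(\zeta a)\,e_{\zeta a}\}\in\mathcal H.$$

The map Φ is continuously differentiable. Its norm depends only on |ζ|, is positive for ζ ≠ 0, and tends to zero at 0 and at ∞. Let r₁ > 0 maximize the norm, and define

$$h(x)=h_0(r_1x)\,\langle e_{r_1x},\Phi(r_1)\rangle,\qquad \Delta(\zeta)=\|\Phi(r_1\zeta)-\Phi(r_1)\|.$$

Since ‖Φ(r₁ζ)‖ ≤ ‖Φ(r₁)‖,

$$E\{h(a)\}-E\{h(\zeta a)\}=\|\Phi(r_1)\|^2-\langle\Phi(r_1\zeta),\Phi(r_1)\rangle\ge\tfrac12\Delta(\zeta)^2 .$$

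By Fourier uniqueness, Φ(ζ) determines the distribution of ζa away from the origin, and hence entirely. So Δ vanishes exactly on Γ. It is also invariant under Γ and has a positive limit at infinity. It remains to prove Δ(ζ) ≥ c dist(ζ, Γ) near ζ = 1.

Suppose that the derivative of ζ ↦ Φ(r₁ζ) at 1 vanishes in a direction ξ ∈ 𝔽. Consider the tempered distribution

$$Tf=\frac{d}{d\epsilon}E\{f(e^{\epsilon\xi}r_1a)\}\Big|_{\epsilon=0}.$$

The assumption says that h₀T has zero Fourier transform. Hence Tf = 0 for every smooth f with compact support away from the origin. Applying this to x ↦ f(e^{εξ}x) shows that E{f(e^{εξ}r₁a)} does not depend on ε. Thus e^{εξ} ∈ Γ for all real ε.

If Γ is finite, this forces ξ = 0. The derivative is then injective, and the bound follows. Otherwise Γ is the whole circle, and Δ depends only on |ζ|. The bound then follows because the derivative in the direction ξ = 1 is non-zero. Q.E.D.

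**Proof of Theorem 1:** Assume (a). Let r₀ attain the supremum defining λ = N(a), and put

$$\Psi_0(x)=\lambda|x|^2-r_0^{-2}\,\ell_{r_0a}(r_0x).$$

By (p.4) and (6),

$$E\{\Psi_0(a)\}=0,\qquad E\{\Psi_0(z)\}\ge\lambda v-N(z)\ge cI. \tag{8}$$

Let sₖ be a largest tap. The other taps contribute an independent zero-mean term of variance I. Taylor's formula therefore gives |E{h(z)} − E{h(sₖa)}| ≤ CI. For a large constant M, (7) and (8) show that the cost Ψ = MΨ₀ − h satisfies

$$J(s)\ge I+c\min\{1,\mathrm{dist}(s_k,\Gamma)^2\}.$$

By (4), this is at least a positive multiple of MSE(s) on each bounded range of v. For large v we have J(s) ≥ Mλv − C ≥ c(1+v) ≥ c MSE(s). Rescaling Ψ gives the left inequality in (5).

For the right inequality, write s = ρδₖ + y with ρ ∈ Γ. Since Ψ has bounded second derivatives, J(s) is a real-linear function of y plus an error of at most C‖y‖². The linear function vanishes because J ≥ 0. Taking the infimum over k and ρ proves (b).

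Statement (b) implies (c) at once.

Finally, suppose a ∈ 𝒢 and let Ψ be any cost. For an admissible Gaussian g, put

$$G(w,\chi)=E\{\Psi(g)\}-E\{\Psi(a)\}. \tag{9}$$

This function is continuous on a connected set, and its average under the mixing distribution of a is zero. It therefore vanishes at some (w, χ).

Every admissible Gaussian is a limit of outputs. In the real case, take L taps equal to √(w/L). In the complex case, (1) lets us write χ = wE{a²}(ρ₁² + ρ₂²)/2 with |ρ₁| = |ρ₂| = 1. We then take L taps of each of the values ρ₁√(w/(2L)) and ρ₂√(w/(2L)).

Call these responses s⁽ᴸ⁾. The central limit theorem, together with convergence of the r-th absolute moments [17], gives

$$J(s^{(L)})\to G(w,\chi). \tag{10}$$

At a zero of G we thus have J(s⁽ᴸ⁾) → 0, while MSE(s⁽ᴸ⁾) → 1 + w by (4). Hence Ψ is not stable. Q.E.D.

### Corollary 1.1

*If the input is bounded, or discrete, or not symmetric about zero, there is a cost for which*

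$$E\{\Psi(z_i)\}=E\{\Psi(a_i)\}$$

*holds if and only if zᵢ = ρaᵢ₋ₖ for some fixed k and ρ ∈ Γ.*

**Proof:** A member of 𝒢 with unit variance is symmetric and unbounded, and has no atom outside the origin. So (5) applies. Q.E.D.

The phase ambiguity in Corollary 1.1 is the unavoidable one. In [3], a cumulant of order (p, q) with p ≠ q leaves an ambiguity of order |p − q|.

For the usual scale mixtures, a single equation fails even when it holds exactly.

### Theorem 2 (Gaussian scale mixtures)

*Let a = √W g, with g standard real if 𝔽 = ℝ and standard circular if 𝔽 = ℂ. Suppose the support of W has an accumulation point in (0, ∞). Then, for every cost and all sufficiently large L, the equation J(s) = 0 has a solution with L equal non-zero taps, so that ISI = L − 1.*

*On the other hand, the two equations E{|z|²} = 1 and E{|z|} = E{|a|} imply MSE(s) = 0.*

**Proof:** The function (9) now depends on w alone. It is continuous on [0, ∞) and analytic on (0, ∞), and E{G(W)} = 0.

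If G takes both signs on (0, ∞), then (10) shows that J takes both signs on responses with L equal positive taps, for all large L. By continuity, J vanishes at an intermediate gain.

Otherwise G vanishes on the support of W, and so vanishes identically. Given the mixing variables Wₗ, the output is Gaussian with variance Σ|sₗ|²Wₗ. Hence J(s) = 0 for every finite s.

For the last assertion, let v = 1. By concavity,

$$E\{|z|\}=E\{|g|\}\,E\Big\{\Big(\sum_l|s_l|^2W_l\Big)^{1/2}\Big\}\ge E\{|g|\}\,E\{\sqrt W\}=E\{|a|\}.$$

Since W is not constant, equality requires a single non-zero tap. That tap has modulus one and so belongs to Γ. Q.E.D.

Theorem 2 covers the Laplace and logistic distributions, and Student distributions of finite variance [18].

**Comment:** The support hypothesis cannot simply be dropped. Let a be real, and let W take two positive values w₁, w₂. The even polynomial cost with G(w) = (w−w₁)²(w−w₂)² has J(s) = 0 only at s = ±δₖ. By Theorem 1, it is not stable.

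We turn to polynomial costs in the real case, where we allow a sign ambiguity. Let MSE± be (3) with Γ replaced by {1, −1}. Then

$$\mathrm{MSE}_\pm(s)=I+(\max_l|s_l|-1)^2\le 1+v. \tag{11}$$

Write mₖ = E{aᵏ}, and let κₖ be the k-th cumulant of a. Put n₀ = 1 and nₖ = m₂ₖ/(2k−1)!!. For a scale mixture, nₖ = E{Wᵏ}. For even d, we say that condition (H_d) holds if the odd moments of order less than d vanish and both matrices

$$[n_{i+k}]_{0\le i,k\le\lfloor d/4\rfloor},\qquad [n_{i+k+1}]_{0\le i,k\le\lfloor (d-2)/4\rfloor} \tag{12}$$

are positive semidefinite.

### Theorem 3 (real case, polynomial costs)

*Let d ≥ 4 be even, and suppose m_d < ∞.*

*(a) If (H_d) holds, every polynomial cost of degree at most d has a sequence of responses with J → 0 and lim inf MSE± ≥ 1.*

*(b) If (H_d) fails, some polynomial cost of degree at most d satisfies J(s) ≥ MSE±(s) for all s.*

**Proof:** (a) The function G(w) in (9) is a polynomial of degree at most d/2. Define a linear functional by Λ(wᵏ) = nₖ. Since the odd moments vanish, Λ(G) = 0.

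Suppose G has no zero on [0, ∞). Then ±G − ε is non-negative there, for one choice of sign and some ε > 0. A polynomial that is non-negative on [0, ∞) can be written A(w) + wB(w), where A and B are sums of squares and neither term exceeds its degree [19]. By (12), Λ(±G) ≥ ε, a contradiction. So G has a zero, and (10) gives the required sequence.

(b) We first find a polynomial Ψ₀ of degree at most d such that

$$E\{\Psi_0(a)\}=0,\qquad E\{\Psi_0(z)\}\ge0\ \text{ always},\qquad E\{\Psi_0(z)\}\ge cI\ \text{ for } v\ge\tfrac14. \tag{13}$$

By continuity it is enough to treat finite s. There are two cases.

*Case 1: the support of a has more than d/2 points.* The vector (m₁, …, m_d) is then interior to the convex set of all moment vectors. Otherwise a supporting hyperplane would give a non-zero, non-negative polynomial of degree at most d that vanishes on the support. Such a polynomial has at most d/2 real zeros.

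On moment vectors μ with μ₁ = 0, define

$$F(\mu)=\inf\{N(Y):\ E\{Y^k\}=\mu_k\ \text{ for } k<d,\ \ E\{Y^d\}\le\mu_d\}.$$

By (p.2), F is finite and convex. At the moment vector of a, the feasible distributions form a compact set, because their d-th moments are bounded. The infimum is therefore attained at some variable b, which has zero mean and unit variance.

We have b ∉ 𝒢. Otherwise b would satisfy (H_d). So would a, since increasing the d-th moment only increases a diagonal entry in (12).

Put λ = N(b), and let bₗ be independent copies of b. The sum Σsₗbₗ has the same moments as z below order d. Its d-th moment is smaller by (m_d − E{b^d})Σsₗ^d ≥ 0. By Lemma 1.1 applied to b, the value of F at the moment vector of z is at most λv − cI.

A finite convex function has a supporting affine function at an interior point. This gives a polynomial ℓ of degree at most d with E{ℓ(a)} = λ and E{ℓ(z)} ≤ λv − cI. Take Ψ₀ = λx² − ℓ.

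*Case 2: a takes exactly n ≤ d/2 values.* Let p₀, …, pₙ₋₁ be its monic orthogonal polynomials. Let pₙ be the monic polynomial of degree n that vanishes on the support. Take Ψ₀ = pₙ².

Expand pₙ(Σsₗaₗ) in the orthogonal products $\prod_l p_{\alpha_l}(a_l)$. When Σαₗ = n, the coefficient is $n!\prod_l s_l^{\alpha_l}/\alpha_l!$. If also every αₗ < n, the squared norm of the product is bounded below by a positive constant, since at most n of its factors differ from 1. Keeping only these terms, the multinomial theorem gives

$$E\{p_n(z)^2\}\ge c\Big(v^n-\sum_ls_l^{2n}\Big)\ge c\,v^{n-1}I .$$

Thus (13) holds in both cases.

To fix the gain, we add Godard's polynomial

$$\Psi_1(x)=x^4/m_4-2x^2+1,\qquad E\{\Psi_1(a)\}=0. \tag{14}$$

We have E{z⁴} = m₄v² − κ₄(v² − Σsₗ⁴), where 0 ≤ v² − Σsₗ⁴ ≤ 2vI and κ₄ < m₄. Also E{z⁴} ≥ v². Therefore

$$E\{\Psi_1(z)\}\ge\max\{(v-1)^2-2vI,\ \ v^2/m_4-2v+1\}.$$

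Let Ψ = MΨ₀ + Ψ₁. If v ≤ 1/4 or v ≥ 3m₄, the second bound gives J ≥ 2(1+v)/5. In the remaining range, the first bound gives J ≥ (v−1)² + I for large M. In that range we also have

$$\mathrm{MSE}_\pm\le I+(v-I-1)^2\le(1+6m_4)I+2(v-1)^2 .$$

Together with (11), this gives J ≥ c MSE± everywhere. Rescaling Ψ completes the proof. Q.E.D.

### Corollary 3.1

*Consider real inputs for which the moments involved are finite, and polynomial costs satisfying J ≥ MSE±.*

*(a) Degree at most four is possible if and only if κ₃ ≠ 0 or κ₄ < 0.*

*(b) For a symmetric input with κ₄ ≥ 0, degree at most six is possible if and only if 3m₆ < 5m₄².*

*(c) For an n-point constellation, degree 2n always suffices. For each n ≥ 3 there is an n-point constellation with κ₄ = 3 for which no smaller even degree does.*

**Proof:** Parts (a) and (b) follow by writing out (12). The first claim of (c) follows from Case 2, which did not use the failure of (H_d). For the second, take the n-point Gauss quadrature rule of the unit-variance Laplace distribution. It has the Laplace moments through order 2n − 1, so it satisfies (H₂ₙ₋₂). Q.E.D.

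For the constellations in (c), the two equations of [2], [3] have degrees two and four. Merging them into one stable equation can therefore require an arbitrarily high degree.

## LOCAL MINIMA AND GRADIENT SEARCH

Theorems 1 and 3 describe global minima, whereas a gradient search is also affected by local ones. In this section the input is real, symmetric and non-Gaussian, and has moments of all orders. We restrict J to ℝᴸ, which corresponds to an ideal channel and an equalizer with L taps. A local minimum other than ±δₖ is *spurious*.

We call a cost *regular* if:

- it is infinitely differentiable, and each derivative has at most polynomial growth;
- it tends to +∞ as |x| → ∞;
- some derivative of positive even order is non-zero at the origin.

Every polynomial that tends to +∞ in both directions is regular. So is the cost constructed in Theorem 1.

### Theorem 4 (real symmetric case)

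*(a) Suppose κ₄ > 0. For every regular cost and all sufficiently large L, either s = 0 is a strict local minimum of J on ℝᴸ, or there are 2ᴸ local minima (±x, …, ±x) with x > 0. The latter have the largest possible ISI, L − 1.*

*(b) Suppose κ₄ ≤ 0. There is a regular polynomial cost whose local minima on ℝᴸ are exactly the points ±δₖ, for every L.*

We use the Edgeworth expansion for smooth functions [20], [21], which needs no density or non-lattice assumption. Let S_L = (a₁ + ⋯ + a_L)/√L, and let g be standard normal. Define cₖ(L) by the formal series

$$\sum_{k\ge0}c_k(L)y^k=\exp\Big(\sum_{i\ge2}\frac{\kappa_{2i}}{(2i)!}L^{1-i}y^i\Big).$$

If f is smooth and each of its derivatives has polynomial growth, then for every fixed n,

$$E\{f(S_L)\}=\sum_{k=0}^{2n}c_k(L)\,E\{f^{(2k)}(g)\}+O(L^{-n-1}). \tag{15}$$

The error is uniform over functions with common growth bounds. Replacing y by √L y shows that L^{k/2}cₖ(L) tends to the coefficient of yᵏ in exp(κ₄y²/24).

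**Proof:** (a) By symmetry we may take Ψ even. Write Ψ(x) − Ψ(0) = βx^{2q} + O(x^{2q+2}) near zero, with β ≠ 0.

If β > 0, then E{z^{2q}} ≥ v^q gives J(s) − J(0) ≥ βv^q − O(v^{q+1}) for small v. So s = 0 is a strict local minimum.

Suppose β < 0. The function G(w) = E{Ψ(√w g)} then lies below G(0) for small w > 0, and tends to +∞ as w → ∞. It has a minimum at some w₀ > 0. Subtract a constant from Ψ so that G(w₀) = 0. By analyticity,

$$G(w)=\alpha(w-w_0)^{2m}\,\bigl(1+O(w-w_0)\bigr),\qquad\alpha>0,\quad m\ge1.$$

The heat equation gives E{Ψ^{(2i)}(√w g)} = 2ⁱG^{(i)}(w). Hence (15) yields

$$E\{\Psi^{(2i)}(\sqrt w\,S_L)\}=2^i\sum_{k=0}^{2m}c_k(L)(2w)^kG^{(i+k)}(w)+O(L^{-m-1}).$$

Set w = w₀ + θ/√L, multiply by L^{m−i/2}, and take limits term by term. The terms with i + k > 2m tend to zero. For 0 ≤ i ≤ 2m we obtain, uniformly in |θ| ≤ 2,

$$L^{m-i/2}\,E\{\Psi^{(2i)}(\sqrt w\,S_L)\}\to2^iP^{(i)}(\theta), \tag{16}$$

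where

$$P(\theta)=\alpha\exp\Big(\frac{\kappa_4w_0^2}{6}\frac{d^2}{d\theta^2}\Big)\theta^{2m}=\alpha\,E\big\{(\theta+w_0\sqrt{\kappa_4/3}\;g)^{2m}\big\}.$$

The last form uses κ₄ > 0. It shows that P is even and that P″ > 0 everywhere.

In particular P(±1) > P(0). By (16) with i = 0, for large L the function w ↦ E{Ψ(√w S_L)} has a local minimum w_L with |w_L − w₀| < 1/√L.

We next move energy between two taps. Put

$$u=w_L/L,\qquad R=\sqrt u\,(a_3+\cdots+a_L),\qquad Y_\epsilon=\sqrt{1+\epsilon}\,a_1+\sqrt{1-\epsilon}\,a_2 .$$

The function y ↦ E{Ψ(R+y)} is even, and its derivatives have polynomial bounds uniform in L. Expanding it, and its first two derivatives, about y = 0 gives

$$\frac{d^2}{d\epsilon^2}E\{\Psi(R+\sqrt u\,Y_\epsilon)\}\Big|_{0}=\sum_{i=2}^{m+1}\frac{u^i\,E\{\Psi^{(2i)}(R)\}}{(2i)!}\,\frac{d^2}{d\epsilon^2}E\{Y_\epsilon^{2i}\}\Big|_{0}+O(L^{-m-2}). \tag{17}$$

The term i = 1 is absent because E{Y_ε²} = 2.

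The variance of R is w_L + O(1/L), so (16) applies to R with L − 2 in place of L. Since E{Y_ε⁴} = 12 + 2κ₄(1+ε²), the term i = 2 is

$$\frac{\kappa_4}{6}\,u^2\,E\{\Psi^{(4)}(R)\}\ge cL^{-m-1}.$$

Each term with i ≥ 3 is O(L^{−m−i/2}). So (17) is positive for large L.

Now regard J as a smooth symmetric function of the energies uₗ = sₗ² near (u, …, u). At every point of the diagonal, its derivative vanishes in all directions whose coordinates sum to zero. By symmetry, its Hessian on these directions is a multiple of the identity. At (u, …, u) this multiple is positive by (17), so the restricted Hessian is positive definite in a neighborhood.

The value of J at a nearby point is therefore at least its value at the diagonal point of the same total energy. That value is at least J at (u, …, u), by the choice of w_L. We have found a local minimum, and changing the signs of the taps gives 2ᴸ of them.

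(b) The case κ₄ < 0 is known [2], [6], and we recall the argument. For (14),

$$E\{\Psi_1(z)\}=\Big(3v^2+\kappa_4\sum_lu_l^2\Big)\Big/m_4-2v+1 .$$

This is strictly concave under a transfer of energy between two non-zero taps. A local minimum therefore has at most one such tap. With one tap of energy u the value is (u−1)², so u = 1. A global minimum exists, and by symmetry every ±δₖ attains it.

For κ₄ = 0 we use a penalized form of the criteria in [3]. The penalty is a single expectation because E{z⁴ − 6z²} = 3v² − 6v.

Let p ≥ 6 be the least order above two with κ_p ≠ 0. It exists because the Gaussian is determined by its moments, and it is even by symmetry. Put

$$\Psi_2(x)=x^{p+2}-M\kappa_px^p+bx^2,\qquad\Psi(x)=\Psi_2(x)+M'(x^4-6x^2),$$

where b is chosen so that E{aΨ₂′(a)} = 0. By the moment–cumulant formula, E{Ψ(z)} is a function of v plus Σₗ f_v(uₗ), where

$$f_v(u)=\Big[\binom{p+2}{2}\kappa_pv-M\kappa_p^2\Big]u^{p/2}+\kappa_{p+2}\,u^{p/2+1}.$$

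Fix M so large that f_v is strictly concave on [0, 2] for all v ≤ 2.

The polynomial Ψ₂′(x)/x is bounded below. The radial derivative of J therefore satisfies

$$E\{z\Psi'(z)\}\ge-Cv+12M'v(v-1).$$

For large M′, all stationary points thus have v < 2. As before, a local minimum has at most one non-zero tap.

With one tap of energy u, the expected cost is E{Ψ₂(√u a)} + 3M′(u² − 2u). This is stationary at u = 1, and is strictly convex on [0, 2] for large M′. So only the points ±δₖ can be local minima. They are global minima by the same argument as before. Q.E.D.

Thus, for a bounded symmetric input with κ₄ > 0, one expectation can have the correct global minima, but no regular cost avoids spurious local ones at every length. The constrained criteria of [3] do avoid them, so their second statistic is still needed for that purpose. We have not determined the corresponding boundary for asymmetric or complex inputs.

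## EFFECT OF GAUSSIAN NOISE

We return to the assumptions of Theorem 1. Suppose the equalizer output is z + ν, where ν is an admissible Gaussian of variance σ², independent of the input. This includes filtered real Gaussian noise in the real case, and filtered circular Gaussian noise in the complex case. The m.s.e. is now MSE(s) + σ².

### Corollary 1.2

*If a ∉ 𝒢, the cost of Theorem 1(b) satisfies*

$$\mathrm{MSE}(s)+\sigma^2\le E\{\Psi(z+\nu)\}-E\{\Psi(a)\}\le C\,\bigl(\mathrm{MSE}(s)+\sigma^2\bigr). \tag{18}$$

*Consequently, a global minimizer of this cost over any family of linear equalizers has an m.s.e. at most C times the infimum over that family and over all delays.*

**Proof:** Suppose first that s is finite. On unused taps, append the responses s⁽ᴸ⁾ of (10) that approximate ν. The outputs converge in distribution to z + ν and have constant variance, so their expected costs converge. By (3), their m.s.e. tends to MSE(s) + σ².

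Taking limits in (5) gives (18), and continuity extends it to all s. For the last assertion, apply the left inequality to the minimizer and the right inequality to any competitor. Q.E.D.

The constant C depends only on the input distribution. The channel need not be invertible, and the equalizer length, noise power and noise spectrum are arbitrary. Where the bounds of [8] for Godard's cost apply, they are sharper at small error. The bound (18), however, holds for every input that has a stable cost at all.
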